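\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[numbers,square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mybox}{\hfill$\Box$}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}

\title{Preference Reversal from Mixed Rating Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

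\begin{document}
\maketitle

\begin{abstract}
Retargeted matrix completion (Gunasekar, Koyejo and Ghosh, 2016) fits a matrix of small nuclear norm to the order of each user's scores, so as to tolerate monotone distortions of those scores. We show that it is inconsistent in its own observation model. In our example the preference matrix has rank two, the noise is i.i.d.\ and may be arbitrarily small, and each user reports clipped scores for one uniformly random list of $R$ out of $d$ items. A fraction $\beta\in[1/d,1/2]$ of the users report fine-grained scores and the rest report binary ones. If $R\le d/8$ is large and the number of users exceeds a fixed power of $d$, there is a sharp transition at $\beta R=48$. Below it, weak regularization recovers almost all preferences of the binary users between unseen items. Above it, weak regularization \emph{reverses} almost all of them, and no choice of the regularization and margin parameters beats chance by more than $O(R^{-1/2})$. Standard matrix completion succeeds on both sides. We also show that no example fails much earlier. With many users, a majority with noiseless binary scores from a matrix of fixed rank is ranked consistently, for suitable regularization, whenever the mean squared number of score levels per user is $o(R)$.
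\end{abstract}

\section{Introduction}
In collaborative preference completion, each user scores a few items, and the goal is to predict how that user would order the others. The underlying preferences are modeled by a low rank matrix. Recorded scores may have been rounded, clipped or rescaled, so the matrix of scores need not have low rank.

Gunasekar, Koyejo and Ghosh \cite{gkg} proposed \emph{retargeted matrix completion} (RMC) for this setting. RMC may replace the scores of a user by any targets that respect the observed order with a margin $\epsilon$, and it fits these targets under a nuclear norm penalty of weight $\lambda$. They showed that the program is convex and that only $\lambda/\epsilon$ needs tuning, and they gave a generalization bound for a surrogate loss. That bound does not say whether the predicted rankings are correct. The natural strengthening would be a guarantee that, at fixed rank and with the best tuning, the ranking error vanishes as the data grow.

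This paper shows that there is no such guarantee. The margin forces the targets of a user with $K$ distinct scores to span at least $(K-1)\epsilon$. Users who make many fine distinctions therefore dominate the fit, even if the distinctions are pure noise. Once their noise has been fitted, it is cheaper to memorize the labels of the other users than to learn the direction those users share.

Our results concern $d$ items and $N$ users, each of whom scores one uniformly random list of $R\le d/8$ items. The contributions are as follows.
\begin{itemize}
\item We construct a rank two example in which a fraction $\beta\in[1/d,1/2]$ of the users give fine-grained scores, and all others give noiseless binary scores and agree with each other. Let $R$ be large and $N\ge d^{C_0}$, for an absolute constant $C_0$. If $\beta R\ge48+C_0/R$, then with high probability every minimizer, for every $(\lambda,\epsilon)$, misorders at least a fraction $1/2-O(R^{-1/2})$ of the test pairs of the binary users. So the longer the lists, the smaller the fraction of fine-grained users needed to cause failure (Section~\ref{sec:lower}).
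\item The constant $48$ is exact. For $\lambda/\epsilon\le\sqrt N/d^3$, the error in this example jumps from $O(1/R)$ to $1-O(1/R)$ as $\beta R$ crosses a window of width $O(1/R)$ around $48$. Any fixed $(\lambda,\epsilon)$ lies in this range once there are enough users (Section~\ref{sec:lower}).
\item We prove an upper bound with a threshold of the same order. Let $N\ge d^2$, let user $j$ have at most $h_j$ score levels, and let $H^2$ be the mean of $h_j^2$. If at least half of the users give noiseless binary scores from a rank $r$ matrix, suitably tuned RMC ranks their items with expected error $O((H^2/R)^{1/(2r+6)})$. By the example, the condition $H^2=o(R)$ cannot be relaxed to $H^2\le50R$ (Section~\ref{sec:upper}).
\end{itemize}

\subsection{Notation}
We write $\|\cdot\|_*$ and $\|\cdot\|_F$ for the nuclear and Frobenius norms, and $\|\cdot\|$ for the Euclidean and operator norms. Column $j$ of $X\in\bR^{d\times N}$ is $X_j$, and its restriction to $I\subset[d]$ is $X_{I,j}$. Vectors in $\bR^I$ are extended by zero when needed. The indicator vector of $I$ is $\one_I$, the all-ones vector is $\one$, and the identity matrix is $\mathrm{Id}$. We abbreviate $N^{-1}\sum_{j=1}^N$ by $\avg_j$. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants, which may change from line to line.

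\section{Related Work}
\textbf{Monotone Retargeting:} Retargeting was introduced in \cite{mr} and equipped with margins in \cite{memr}. A variant in \cite{bhowmik} imposes a margin only between the largest and smallest targets, which is close in spirit to the normalization considered below. We know of no earlier result that decides whether RMC is consistent when users have different numbers of score levels.

\textbf{Consistency in Ranking:} Nuclear norm estimators have recovery guarantees under specific choice models \cite{park,oh}. For unknown monotone transformations, there are guarantees for a nearest neighbor rule under regularity conditions \cite{ks}, for a single Lipschitz link \cite{ganti}, and for rank constrained sign estimators \cite{leewang}. None of these covers RMC. Duchi, Mackey and Jordan \cite{duchi} showed that many convex ranking surrogates are inconsistent when observed preferences conflict. In our example the preferences that get reversed are deterministic, and zero training loss is attainable.

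\textbf{Failures of the Nuclear Norm:} The closest earlier example is due to Salakhutdinov and Srebro \cite{ss}. Under non-uniform sampling, two disjoint blocks of a matrix can require different values of $\lambda$, which raises the sample complexity for squared error. We share their idea of two groups at incompatible scales. Here, however, sampling is uniform and the scale gap is created by retargeting. The failure persists when an eighth of the matrix is observed. Adversarially corrupted columns can also defeat matrix completion \cite{chen}, but all of our columns follow one model, on which standard matrix completion succeeds.

\textbf{Learned Kernels and Anti-learning:} We use the view of the nuclear norm as learning a kernel shared by all columns \cite{argyriou}, the method of dual certificates \cite{cr}, and Rademacher bounds for nuclear norm balls \cite{srebro}. Kowalczyk and Chapelle \cite{antilearn} observed that certain fixed, class-symmetric kernels make standard classifiers reverse their test labels. In our example the estimator selects a kernel with this behavior by itself.

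\section{Preference Completion from Mixed Rating Scales}\label{sec:setup}
We use the observation model of \cite[Section 3]{gkg} with uniformly random lists. Let $\Theta^*\in\bR^{d\times N}$ be the preference matrix and $W$ a noise matrix. The lists $I_1,\dots,I_N$ are uniform $R$-subsets of $[d]$, independent of each other and of $W$. User $j$ reports
\begin{equation}\label{eq:obs}
y^{(j)}=g_j\big((\Theta^*+W)_{I_j,j}\big),
\end{equation}
where the nondecreasing function $g_j$ is applied entrywise.

\begin{definition}[$\epsilon$--margin Isotonic Set \cite{gkg}]\normalfont For $y\in\bR^I$, let
\[\cR_\epsilon(y)=\{z\in\bR^I:\ y_i<y_l\Rightarrow z_i\le z_l-\epsilon\}.\]
\end{definition}

\begin{definition}[Ranking Error]\normalfont Let $J\subset[N]$ be a set of users whose scores on all items form a matrix $S\in\{\pm1\}^{d\times J}$. The error of $X$ on their unseen items is
\[
\err(X)=\frac1{|J|}\sum_{j\in J}\frac{4}{(d-R)^2}\sum_{\substack{i,l\notin I_j\\ S_{ij}>S_{lj}}}\Big(1[X_{ij}<X_{lj}]+\tfrac12\,1[X_{ij}=X_{lj}]\Big).
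\]
\end{definition}
Each user contributes a number in $[0,1]$. For a user who likes half of the unseen items, this number is one minus the area under the ROC curve. In that case random guessing gives $1/2$, and the value $1$ means that every pair is reversed.

\subsection{Monotone Retargeted Low Rank Estimator}
Given nonempty closed convex target sets $\cC_j\subset\bR^{I_j}$ and $\lambda>0$, consider
\begin{equation}\label{eq:est}
\widehat{\mathcal X}=\underset{X}{\mathrm{Argmin}}\ \ \lambda\|X\|_*+\frac12\sum_{j=1}^N\min_{z\in\cC_j}\|z-X_{I_j,j}\|^2 .
\end{equation}
We compare three choices of target sets.
\begin{enumerate}
\item[(A)] \emph{RMC} \cite{gkg}: $\cC_j=\cR_\epsilon(y^{(j)})$.
\item[(B)] \emph{Standard matrix completion} (SMC): $\cC_j=\{y^{(j)}\}$.
\item[(C)] \emph{Normalized RMC}: $\cC_j=\cR_{\epsilon_j}(y^{(j)})$, where $y^{(j)}$ has $K_j$ distinct values and $\epsilon_j=1/\max\{K_j-1,1\}$.
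\end{enumerate}
For RMC, rescaling gives $\widehat{\mathcal X}(\lambda,\epsilon)=\epsilon\,\widehat{\mathcal X}(\lambda/\epsilon,1)$. We therefore take $\epsilon=1$ in all proofs, and put $\mu=\lambda/\sqrt N$.

\begin{definition}[Response]\label{def:resp}\normalfont Let $G\succeq0$ be a $d\times d$ matrix, called a kernel. For a user with list $I$ and target set $\cC$, let $\varphi(G)=\min_{z\in\cC}z^\top(G_{II}+\mu\,\mathrm{Id})^{-1}z$. The user's \emph{response} to $G$ is $\alpha=(G_{II}+\mu\,\mathrm{Id})^{-1}z$, where $z$ is the minimizer. Equivalently, it is the unique $\alpha$ supported on $I$ such that
\begin{equation}\label{eq:resp}
z:=(G\alpha+\mu\alpha)_I\in\cC\qquad\text{and}\qquad\ip{\alpha}{z'-z}\ge0\quad\text{for all }z'\in\cC .
\end{equation}
\end{definition}

The optimality conditions of \eqref{eq:est} take the following standard form.
\begin{proposition}\label{prop:kkt}
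Let $\widehat X\in\widehat{\mathcal X}$ and $\widehat G=(\widehat X\widehat X^\top/N)^{1/2}$. Let $\widehat\alpha_j$ be the response of user $j$ to $\widehat G$, and let $\widehat\Sigma=\avg_j\widehat\alpha_j\widehat\alpha_j^\top$. Then
\[
\widehat X_j=\widehat G\widehat\alpha_j,\qquad\widehat\Sigma\preceq\mathrm{Id},\qquad\widehat\Sigma\widehat G=\widehat G .
\]
If each $\cC_j$ contains a vector with entries in $[-h_j,h_j]$, then $\tr\widehat G\le(dR\avg_jh_j^2)^{1/2}$.
\end{proposition}

\section{Preference Reversal}\label{sec:lower}
\begin{definition}[Clipped Example]\label{def:example}\normalfont
Let $4\mid d$. Split the items into classes $\T,\M,\B$ (top, middle, bottom) of sizes $d/4,d/2,d/4$, and put
\[
w=\one_\T-\one_\B,\qquad u=\one_\M-\one_\T-\one_\B .
\]
There are $\beta N$ \emph{fine} users with $\Theta^*_j=2w$, and a set $J$ of $(1-\beta)N$ \emph{coarse} users with $\Theta^*_j=2u$. The entries of $W$ are i.i.d.\ from any atomless law on $[-1,1]$. All users have the same transformation $g_j(t)=\max\{-1,\min\{t,1\}\}$.
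\end{definition}
Every coarse user reports $+1$ on $\M$ and $-1$ elsewhere. A fine user reports $+1$ on $\T$ and $-1$ on $\B$, and places the observed items of $\M$ between them in a uniformly random order. If the noise is small, all scores are close to the entries of the rank two matrix $\Theta^*/2$.

\begin{theorem}[Transition at $\beta R=48$]\label{thm:main}
There is an absolute constant $C_0$ with the following property. Consider the clipped example with
\begin{equation}\label{eq:range}
C_0\le R\le d/8,\qquad 1/d\le\beta\le1/2,\qquad N\ge d^{C_0}.
\end{equation}
With probability at least $1-N^{-1/4}$, the following hold simultaneously for all $\lambda,\epsilon>0$ and all RMC estimates $\widehat X\in\widehat{\mathcal X}(\lambda,\epsilon)$.
\begin{enumerate}
\item[(a)] If $\beta R\ge48+C_0/R$, then $\err(\widehat X)\ge1/2-C_0/\sqrt R$.
\item[(b)] If $\beta R\ge48+C_0/R$ and $\lambda/\epsilon\le\sqrt N/d^3$, then $\err(\widehat X)\ge1-C_0/R$.
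\item[(c)] If $\beta R\le48-C_0/R$ and $\lambda/\epsilon\le\sqrt N/d^3$, then $\err(\widehat X)\le C_0/R$.
\end{enumerate}
\end{theorem}
Part (a) applies even if the parameters are tuned on the test data. We outline the proof below and give the details in Appendix~\ref{app:lower}.

\subsection{Population Solution}
Let $P$ be the orthogonal projection onto the vectors that are supported on $\M$ and sum to zero. For $a,b,c\ge0$ define
\begin{equation}\label{eq:kernel}
G=aP+b\,ww^\top+\frac c4\,uu^\top,\qquad\bar a=a+\mu,\qquad\chi=c-\frac{2a}d .
\end{equation}
For a list $I$ and a class $\K$, put $n_\K=|I\cap\K|$. For a fine user, let $\rho$ be the vector of centered ranks on $I\cap\M$, with values $-(n_\M-1)/2,\dots,(n_\M-1)/2$. For a coarse user let $\rho=0$. The \emph{profile} of a user consists of the type (fine or coarse) and the three counts $n_\K$.

\begin{lemma}\label{lem:resp}
Let $R\le d/8$. The response to the kernel \eqref{eq:kernel} has the form
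\begin{equation}\label{eq:form}
\alpha=\frac\rho{\bar a}+\sum_{\K:\,n_\K>0}\frac{s_\K}{n_\K}\one_{I\cap\K},\qquad s_\T+s_\M+s_\B=0,
\end{equation}
where $s_\K=0$ if $n_\K=0$, and the $s_\K$ depend on the user only through the profile. Put $D=s_\T-s_\B$. Up to a common additive constant, the prediction $G\alpha$ on unseen items is
\begin{equation}\label{eq:pred}
bD\ \text{ on }\T,\qquad\chi s_\M\ \text{ on }\M,\qquad-bD\ \text{ on }\B .
\end{equation}
For a coarse user with $0<n_\M<R$ we have $s_\M>0$.
\end{lemma}
Thus a coarse user can be ranked correctly only if $\chi>0$. The next lemma finds the sign of $\chi$ for a kernel that satisfies the population version of Proposition~\ref{prop:kkt}. In this section and in Appendix~\ref{app:lower}, $\E$ is the expectation over a fresh user, who is fine with probability $\beta$.

\begin{lemma}\label{lem:pop}
Assume \eqref{eq:range}. For every $\mu>0$ there is a kernel $G^*$ of the form \eqref{eq:kernel} such that its response $\alpha^*$ and the matrix $\Sigma=\E\,\alpha^*\alpha^{*\top}$ satisfy
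\[
\Sigma\preceq\mathrm{Id},\qquad\ip{G^*}{\mathrm{Id}-\Sigma}=0,\qquad\bar a\ge2/d .
\]
The matrix $\Sigma$ acts as a scalar $\sigma_\M$ on the range of $P$, and has eigenvectors $w$ and $u$ with eigenvalues $\sigma_w$ and $\sigma_u$. Moreover:
\begin{enumerate}
\item[(i)] if $\beta R\ge48+C_0/R$, then $\chi\le-a/d^2$;
\item[(ii)] if $\beta R\le48-C_0/R$ and $\mu\le d^{-3}$, then $\chi\ge a/d^2$.
\end{enumerate}
\end{lemma}
Informally, the constant arises as follows. A fine user has $\|\rho\|^2\approx(R/2)^3/12$, spread over about $d/2$ dimensions, so $\sigma_\M\approx\beta R^3/(48d\bar a^2)$. When $\chi=0$ and $\mu,\beta$ are small, the coarse users give $\sigma_u\approx R^2/(d\bar a^2)$. The optimal kernel moves weight toward $u$ if $\sigma_u>\sigma_\M$, and away from $u$ otherwise. The ratio $\sigma_u/\sigma_\M$ is about $48/(\beta R)$.

\subsection{Finitely Many Users}
\begin{lemma}\label{lem:stable}
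Assume \eqref{eq:range}. With probability at least $1-N^{-1/4}$, the following hold for all $\mu>0$ and all $\widehat X\in\widehat{\mathcal X}$. Here $\alpha_j^*$ is the response of user $j$ to $G^*$.
\begin{enumerate}
\item[(i)] If $\sigma_\M\le1/2$, then $\|\widehat\Sigma-\Sigma\|\le d^CN^{-1/C}$.
\item[(ii)] If $\sigma_\M>1/2$, then $\avg_j\|\widehat X_j-G^*\alpha^*_j\|^2\le d^CN^{-1/C}$.
\end{enumerate}
\end{lemma}
Two cases are needed because rankings ignore scale. Under strong regularization $\widehat X$ can be arbitrarily small, and an additive error bound then says nothing about its order. In that regime, part (i) will show that every column is nearly proportional to $w$.

\section{Generalization Error}\label{sec:upper}
We now show that binary users are ranked well as long as the other users have few score levels on average. Nothing else is assumed about the other users.

\begin{assumption}[Bounded Targets]\label{ass}\normalfont
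Let $2\le R\le d/8$ and $N\ge d^2$. Fix $J\subset[N]$ with $|J|\ge N/2$ and $S\in\{\pm1\}^{d\times J}$, and suppose that $S_{I_j,j}\in\cC_j\subset\cR_1(S_{I_j,j})$ for $j\in J$. Suppose also that there are fixed numbers $h_j\ge1$, $j\in[N]$, such that $\cC_j$ always contains a vector with entries in $[-h_j,h_j]$. Put $H^2=\avg_jh_j^2$.
\end{assumption}
For RMC with $\epsilon=1$, any upper bound on the number of score levels of user $j$ can serve as $h_j$. For a partial ranking given by a directed acyclic graph, so can any upper bound on the number of items in a chain.

\begin{theorem}[Ranking Guarantee]\label{thm:upper}
Let Assumption~\ref{ass} hold, and put $\mathrm{Err}=\E\sup_{\widehat X\in\widehat{\mathcal X}}\err(\widehat X)$.
\begin{enumerate}
\item[(a)] If $S$ has rank at most $k$, then $\mathrm{Err}\le C(kH^2/R)^{1/4}$ for every $0<\lambda\le\sqrt{NR/d}$.
\item[(b)] Suppose that $S_{ij}=g_j(\Theta^*_{ij})$ with each $g_j$ nondecreasing and $\operatorname{rank}\Theta^*\le r$. Then $\mathrm{Err}\le C(H^2/R)^{1/(2r+6)}$ for some $\lambda$ depending only on $d,N,R,H,r$.
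\end{enumerate}
\end{theorem}
In the clipped example $S$ has rank one. We may take $H^2\le1+\beta R^2$ for RMC, and $H=1$ for the other two estimators. This gives the following.

\begin{corollary}\label{cor}
Consider the clipped example with $\beta\le1/2$, $2\le R\le d/8$, $N\ge d^2$ and $0<\lambda\le\sqrt{NR/d}$. RMC with $\epsilon=1$ has $\mathrm{Err}\le C(\beta R+1/R)^{1/4}$. SMC and normalized RMC have $\mathrm{Err}\le CR^{-1/4}$.
\end{corollary}
On the other hand, taking $\beta=49/R$ in Theorem~\ref{thm:main}(a) gives error at least $1/2-O(R^{-1/2})$ for every $\lambda$, with $k=1$ and $H^2\le50R$. Hence the range $H^2=o(R)$, in which Theorem~\ref{thm:upper} gives consistency, cannot be extended to $H^2=O(R)$. Table~\ref{tab} collects the bounds for the example.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
 & $\beta R\le48-C_0/R$ & $\beta R\ge48+C_0/R$\\
\midrule
RMC, $\lambda=\epsilon=1$ & $O(1/R)$ & $1-O(1/R)$\\
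RMC, best $(\lambda,\epsilon)$ & $O(1/R)$ & at least $1/2-O(R^{-1/2})$\\
SMC or normalized RMC, $\lambda=1$ & $O(R^{-1/4})$ & $O(R^{-1/4})$\\
\bottomrule
\end{tabular}
\caption{Ranking error of the coarse users under \eqref{eq:range}. The first two rows hold with high probability and the last in expectation.}\label{tab}
\end{table}

\section{Conclusion}
RMC ignores the numerical values of the scores, but its common margin makes it sensitive to how many distinct values each user reports. With many users, the tolerable root mean square number of levels is of order $\sqrt R$. Beyond that, RMC can reverse the shared preferences of almost all users. Scaling each margin by the number of levels removes this failure for noiseless binary users.

Our lower bound needs $N\ge d^{C_0}$, with an exponent that we have not optimized, so the case $N\asymp d$ remains open. The construction uses noise to break ties. It also has one list per user, whereas the generalization bound of \cite{gkg} samples several lists per user; we have not treated that variant.

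{\small
\begin{thebibliography}{99}
\bibitem{memr} S.~Acharyya and J.~Ghosh. MEMR: A margin equipped monotone retargeting framework for ranking. In \emph{UAI}, 2014.
\bibitem{mr} S.~Acharyya, O.~Koyejo, and J.~Ghosh. Learning to rank with Bregman divergences and monotone retargeting. In \emph{UAI}, 2012.
\bibitem{argyriou} A.~Argyriou, T.~Evgeniou, and M.~Pontil. Convex multi-task feature learning. \emph{Machine Learning}, 2008.
\bibitem{bhowmik} A.~Bhowmik and J.~Ghosh. Monotone retargeting for unsupervised rank aggregation with object features. arXiv:1605.04465, 2016.
\bibitem{cr} E.~Cand\`es and B.~Recht. Exact matrix completion via convex optimization. \emph{Found. Comput. Math.}, 2009.
\bibitem{chen} Y.~Chen, H.~Xu, C.~Caramanis, and S.~Sanghavi. Matrix completion with column manipulation: Near-optimal sample-robustness-rank tradeoffs. arXiv:1102.2254, 2011.
\bibitem{duchi} J.~Duchi, L.~Mackey, and M.~Jordan. On the consistency of ranking algorithms. In \emph{ICML}, 2010.
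\bibitem{ganti} R.~Ganti, L.~Balzano, and R.~Willett. Matrix completion under monotonic single index models. In \emph{NIPS}, 2015.
\bibitem{gkg} S.~Gunasekar, O.~Koyejo, and J.~Ghosh. Preference completion from partial rankings. In \emph{NIPS}, 2016. arXiv:1611.04218.
\bibitem{haussler} D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A}, 1995.
\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 1963.
\bibitem{ks} J.~Katz-Samuels and C.~Scott. Nonparametric preference completion. arXiv:1705.08621, 2017.
\bibitem{antilearn} A.~Kowalczyk and O.~Chapelle. An analysis of the anti-learning phenomenon for the class symmetric polyhedron. In \emph{ALT}, 2005.
\bibitem{lt} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
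\bibitem{leewang} C.~Lee and M.~Wang. Beyond the signs: Nonparametric tensor completion via sign series. arXiv:2102.00384, 2021.
\bibitem{oh} S.~Oh, K.~Thekumparampil, and J.~Xu. Collaboratively learning preferences from ordinal data. In \emph{NIPS}, 2015.
\bibitem{park} D.~Park, J.~Neeman, J.~Zhang, S.~Sanghavi, and I.~Dhillon. Preference completion: Large-scale collaborative ranking from pairwise comparisons. In \emph{ICML}, 2015.
\bibitem{ss} R.~Salakhutdinov and N.~Srebro. Collaborative filtering in a non-uniform world: Learning with the weighted trace norm. arXiv:1002.2780, 2010.
\bibitem{srebro} N.~Srebro and A.~Shraibman. Rank, trace-norm and max-norm. In \emph{COLT}, 2005.
\bibitem{watson} G.~A. Watson. Characterization of the subdifferential of some matrix norms. \emph{Linear Algebra Appl.}, 1992.
\end{thebibliography}}

\clearpage
\appendix
\section{Estimator and Lower Bound}\label{app:lower}

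\subsection{Proof of Proposition~\ref{prop:kkt}}
Let $\widehat z_j$ be the projection of $\widehat X_{I_j,j}$ onto $\cC_j$, and let $A$ have columns $A_j=(\widehat z_j-\widehat X_{I_j,j})/\mu$. The loss in \eqref{eq:est} has gradient $-\mu A$ at $\widehat X$, so $A/\sqrt N\in\partial\|\widehat X\|_*$. Let $\widehat X=U\Lambda V^\top$ be a compact singular value decomposition. By \cite{watson},
\[
A/\sqrt N=UV^\top+Q,\qquad U^\top Q=0,\quad QV=0,\quad\|Q\|\le1 .
\]
Since $\widehat G=U\Lambda U^\top/\sqrt N$, we get $\widehat GA=\widehat X$. Hence $\widehat z_j=(\widehat GA_j+\mu A_j)_{I_j}$, and the variational inequality of the projection is \eqref{eq:resp}. Thus $A_j=\widehat\alpha_j$ and $\widehat\Sigma=UU^\top+QQ^\top$, which gives the three displayed claims.

Finally, let the columns of $Z$ be the given bounded vectors. Since $Z$ has zero loss, $\sqrt N\tr\widehat G=\|\widehat X\|_*\le\|Z\|_*\le\sqrt d\,\|Z\|_F\le(dR\sum_jh_j^2)^{1/2}$. \mybox

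\subsection{Proof of Lemma~\ref{lem:resp}}
Put
\[
\gamma_\T=\frac{n_\T}\mu,\qquad\gamma_\B=\frac{n_\B}\mu,\qquad\gamma_\M=\frac{n_\M}{\bar a+\chi n_\M}.
\]
Since $n_\M\le d/8$, we have $\bar a+\chi n_\M\ge3\bar a/4+cn_\M>0$.

Let $\alpha$ be any vector of the form \eqref{eq:form}. Then $P\alpha=\alpha_\M-(2s_\M/d)\one_\M$, $\ip w\alpha=D$ and $\ip u\alpha=2s_\M$. So the vector $G\alpha+\mu\alpha+(cs_\M/2)\one$ equals \eqref{eq:pred} outside $I$. On $I$ it equals
\begin{equation}\label{eq:onI}
bD+s_\T/\gamma_\T\ \text{ on }\T,\qquad\rho_i+s_\M/\gamma_\M\ \text{ on }\M,\qquad-bD+s_\B/\gamma_\B\ \text{ on }\B .
\end{equation}
We now choose the $s_\K$ so that \eqref{eq:resp} holds.

\medskip\noindent\textbf{Fine users.} Let $\Gamma=\gamma_\T+\gamma_\M+\gamma_\B$ and $h=(n_\M+1)/2$. Define
\[
\kappa=\gamma_\T+\gamma_\B-\frac{(\gamma_\T-\gamma_\B)^2}\Gamma\ge0,\qquad t=\frac h{1+b\kappa},\qquad\omega=\frac{t(\gamma_\B-\gamma_\T)}\Gamma,
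\]
\begin{equation}\label{eq:fine}
s_\T=\gamma_\T(\omega+t),\qquad s_\M=\gamma_\M\omega,\qquad s_\B=\gamma_\B(\omega-t).
\end{equation}
These sum to zero, and $D=\kappa t$. Since $|\omega|\le t$, we have $s_\T\ge0\ge s_\B$. The values \eqref{eq:onI} become $\omega+h$, $\omega+\rho_i$ and $\omega-h$.

\medskip\noindent\textbf{Coarse users.} If $n_\M\in\{0,R\}$, there are no constraints and the response is zero. Otherwise let $\gamma=\gamma_\T+\gamma_\B$, $\theta=(n_\T-n_\B)/(n_\T+n_\B)$ and $\nu=1+b\gamma(1-\theta^2)$. Define
\begin{equation}\label{eq:coarse}
\frac1{s_\M}=\frac1{\gamma_\M}+\frac1\gamma+\frac{\theta^2b}\nu,\qquad D=-\frac{\theta s_\M}\nu,\qquad s_\T=\frac{D-s_\M}2,\qquad s_\B=-\frac{D+s_\M}2 .
\end{equation}
Since $|D|\le s_\M$, we have $s_\T,s_\B\le0<s_\M$. Put $\omega=s_\M/\gamma_\M-1=\theta bD-s_\M/\gamma$. Substituting $\gamma_\T=\gamma(1+\theta)/2$ and $\gamma_\B=\gamma(1-\theta)/2$ gives $s_\T=\gamma_\T(\omega-bD)$ and $s_\B=\gamma_\B(\omega+bD)$. The values \eqref{eq:onI} become $\omega$, $\omega+1$ and $\omega$.

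\medskip\noindent\textbf{Verification.} In both cases $z=(G\alpha+\mu\alpha)_I$ is constant on each block of tied scores, and rises by exactly $1$ from one block to the next. So $z\in\cC$. For any $z'\in\cC$, the difference $v=z'-z$ satisfies $v_i\ge v_l$ whenever $y_i>y_l$. Order $I$ by decreasing score, breaking ties by decreasing $v$, so that $v_{(1)}\ge\dots\ge v_{(R)}$. Let $L_m$ be the sum of the first $m$ entries of $\alpha$ in this order. Since $L_R=0$,
\begin{equation}\label{eq:abel}
\ip\alpha v=\sum_{m=1}^{R-1}L_m\,(v_{(m)}-v_{(m+1)}).
\end{equation}
For a coarse user the positive entries of $\alpha$ come first, so $L_m\ge0$. For a fine user, $L_m$ moves linearly from $0$ to $s_\T$ across $\T$, and linearly from $-s_\B$ to $0$ across $\B$. Across $\M$ it is a convex combination of $s_\T$ and $-s_\B$, plus a nonnegative partial sum of $\rho/\bar a$. So again $L_m\ge0$, and \eqref{eq:resp} holds. \mybox

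\subsection{Estimates for the Responses}
From now on we assume \eqref{eq:range}. Constants written as $C$ or $O(\cdot)$ do not depend on $C_0$, which is chosen last.

Call a list, or its user, \emph{regular} if all three counts are at least $R/8$. Hoeffding's inequality for sampling without replacement \cite{hoeffding} gives $\Pr(n_\K\le\E n_\K-x)\le\exp(-2x^2/R)$. So a list is irregular with probability at most $3\exp(-R/32)$. Put
\[
D_0=\frac{R^2}{\mu+bR},\qquad s_0=\frac R{\bar a+cR}.
\]

\begin{lemma}\label{lem:est}
The responses to the kernel \eqref{eq:kernel} satisfy the following.
\begin{enumerate}
\item[(i)] Every fine user has $|s_\K|\le D\le D_0$ for all $\K$. A regular fine user has
\[D\ge D_0/64,\qquad|s_\M|\le4D_0|n_\T-n_\B|/R .\]
\item[(ii)] Every coarse user has $|s_\K|\le s_\M\le\gamma_\M\le4s_0/3$ for all $\K$. A regular coarse user has
\[b/\nu\le4\mu/R,\qquad1/s_\M\le1/\gamma_\M+8\mu/R\le16/s_0 .\]
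\item[(iii)] For a regular user of either type and any $z'\in\cC$, the vector $v=z'-z$ satisfies
\[\ip\alpha v\ge\frac{\min\{D_0,s_0\}}{CR}\Big(\max_{i\in I}v_i-\min_{i\in I}v_i\Big).\]
\end{enumerate}
\end{lemma}
\textbf{Proof:} (i) The signs of $s_\T$ and $s_\B$ give $|s_\K|\le D$. The quantity $D=h\kappa/(1+b\kappa)$ increases with $h$ and $\kappa$, and we always have $h\le R$ and $\kappa\le R/\mu$. On a regular list, $h\ge R/16$ and $\kappa\ge4\gamma_\T\gamma_\B/(\gamma_\T+\gamma_\B)\ge R/(4\mu)$. This proves both bounds on $D$. Finally, $|s_\M|\le t|\gamma_\T-\gamma_\B|=D|n_\T-n_\B|/(\kappa\mu)$.

(ii) The first chain follows from \eqref{eq:coarse} and $\bar a+\chi n_\M\ge3\bar a/4+cn_\M$. On a regular list,
\[
\frac b\nu\le\frac1{\gamma(1-\theta^2)}=\frac\mu4\Big(\frac1{n_\T}+\frac1{n_\B}\Big)\le\frac{4\mu}R,\qquad\frac1\gamma\le\frac{4\mu}R,\qquad\frac1{\gamma_\M}\le\frac{8\bar a}R+c\le\frac8{s_0}.
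\]
Together with $\mu/R\le1/s_0$, these give the second claim.

(iii) For a regular fine user, $\gamma_\T\ge\kappa/8$ and $\gamma_\T\le8\gamma_\B$. Therefore $s_\T=\gamma_\T t(2\gamma_\B+\gamma_\M)/\Gamma\ge D/36$, and likewise $-s_\B\ge D/36$. Hence $L_m\ge D/(36R)$ for $1\le m<R$. For a regular coarse user, $|\theta|\le3/4$, so $-s_\T,-s_\B\ge s_\M/8$. Hence $L_m\ge s_\M/(8R)$ for $1\le m<R$. Now apply \eqref{eq:abel}, (i) and (ii). \mybox

\subsection{Proof of Lemma~\ref{lem:pop}}
\textbf{Symmetry.} For any kernel \eqref{eq:kernel}, the law of the response $\alpha$ is invariant under permutations within the classes. Let $\pi$ be a permutation that exchanges $\T$ with $\B$ and fixes $\M$. By \eqref{eq:coarse}, $\pi\alpha$ has the law of $\alpha$ for coarse users. By \eqref{eq:fine}, and since $-\rho$ has the law of $\rho$, the vector $-\pi\alpha$ has the law of $\alpha$ for fine users.

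So $\Sigma=\E\alpha\alpha^\top$ commutes with all these permutations. It follows that $\Sigma$ acts as a scalar on each of three spaces: the span of $w$, the range of $P$, and the space $V_O$ of vectors that vanish on $\M$ and sum to zero on both $\T$ and $\B$. The remaining space is spanned by $\one$ and $u$. Since $\Sigma\one=0$ and $u\perp\one$, the vector $u$ is also an eigenvector. Writing $P_O$ for the projection onto $V_O$, the eigenvalues are
\[
\sigma_w=\frac{2\E D^2}d,\qquad\sigma_u=\frac{4\E s_\M^2}d,\qquad\sigma_\M=\frac{\E\|P\alpha\|^2}{d/2-1},\qquad\sigma_O=\frac{\E\|P_O\alpha\|^2}{d/2-2}.
\]

\noindent\textbf{Choice of $G^*$.} Let $G^*$ minimize $\tr G+\E\varphi(G)$ over $(a,b,c)\in[0,\infty)^3$. A minimizer exists because $\varphi$ is continuous and nonnegative. The minimizer in Definition~\ref{def:resp} is unique and locally bounded in $G$, so by Danskin's theorem $\varphi$ is differentiable with gradient $-\alpha\alpha^\top$. The first order conditions are
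\begin{equation}\label{eq:foc}
\sigma_\M,\sigma_w,\sigma_u\le1,\qquad a(1-\sigma_\M)=b(1-\sigma_w)=c(1-\sigma_u)=0 .
\end{equation}
In particular $\ip{G^*}{\mathrm{Id}-\Sigma}=0$. By the lower bounds in Lemma~\ref{lem:est}, the conditions $\sigma_w,\sigma_u\le1$ imply
\begin{equation}\label{eq:size}
\beta D_0^2\le Cd,\qquad s_0^2\le Cd .
\end{equation}
Splitting into regular and irregular lists, we obtain
\begin{equation}\label{eq:rem}
\E\sum_{\K:\,n_\K>0}\frac{s_\K^2}{n_\K}\le\frac{C(\beta D_0^2+s_0^2)}R\le\frac{Cd}R .
\end{equation}
Hence $\sigma_O\le C/R\le1/2$, and $\Sigma\preceq\mathrm{Id}$.

\medskip\noindent\textbf{The two competing eigenvalues.} Put $\xi=R^2/(d\bar a^2)$. The difference $\|P\alpha^*\|^2-\|\rho\|^2/\bar a^2$ lies in $[0,s_\M^2/n_\M]$, and is zero if $n_\M=0$. For a fine user, $\|\rho\|^2=(n_\M^3-n_\M)/12$. The count $n_\M$ is symmetric about $R/2$ with variance at most $R/4$, so this has mean $(1+O(1/R))R^3/96$. Together with \eqref{eq:rem} and $\sigma_\M\le1$, this gives
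\begin{equation}\label{eq:sigM}
\sigma_\M=\frac{\beta R}{48}\,\xi+O(1/R).
\end{equation}
In particular $\bar a^2\ge\beta R^3/(Cd)\ge4/d^2$, since $\beta\ge1/d$ and $R$ is large.

By Lemma~\ref{lem:est}(i), \eqref{eq:size} and $\E(n_\T-n_\B)^2\le R/2$, the fine users contribute $O(1/R)$ to $\sigma_u$. Thus
\begin{equation}\label{eq:sigu}
0\le\sigma_u-\frac{4(1-\beta)}d\,\E[s_\M^2\mid\text{coarse}]\le\frac CR .
\end{equation}

\noindent\textbf{Proof of (i).} If $\chi<-\bar a/R^2$, we are done. Otherwise every coarse user has $s_\M\le\gamma_\M\le n_\M/((1-1/R)\bar a)$. Since $\E n_\M^2\le(R^2+R)/4$, equations \eqref{eq:sigu} and \eqref{eq:sigM} give
\begin{equation}\label{eq:ratio}
\sigma_u\le(1+C/R)\,\xi+C/R\le\frac{48}{\beta R}\,\sigma_\M+\frac CR .
\end{equation}
As $C_0\le R$, we have $48/(\beta R)\le1-C_0/(49R)$. So $\sigma_u<1$ when $C_0$ is large. By \eqref{eq:foc}, $c=0$, and hence $\chi=-2a/d$.

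\medskip\noindent\textbf{Proof of (ii).} Since $\bar a\ge2/d$ and $\mu\le d^{-3}$, we have $a\ge1/d$ and $\mu\le\bar a/d^2$. Thus $\sigma_\M=1$, and $\xi\ge(1-C/R)\,48/(\beta R)$ by \eqref{eq:sigM}. Suppose that $\chi\le\bar a/R^2$. By Lemma~\ref{lem:est}(ii), every regular coarse user then has
\[
1/s_\M\le\bar a/n_\M+\chi+8\mu/R\le(1+C/R)\,\bar a/n_\M .
\]
Since $\beta\le48/R$ and $\E n_\M^2\ge R^2/4$, equation \eqref{eq:sigu} gives
\[
\sigma_u\ge(1-C/R)\,\xi\ge(1-C/R)\big(1+C_0/(48R)\big)>1
\]
for large $C_0$. This contradicts \eqref{eq:foc}. Hence $\chi>\bar a/R^2\ge a/d^2$. \mybox

\medskip
We record further properties of $G^*$. Call a quantity \emph{moderate} if its absolute value or norm is at most $d^C$, uniformly in $\mu$.

\begin{lemma}\label{lem:mod}
The quantities $\tr G^*$, $a$, $b$, $c$, $1/\bar a$, $D_0$ and $s_0$ are moderate, and so is every possible response $\alpha^*$. Moreover:
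\begin{enumerate}
\item[(i)] If $\sigma_\M\le1/2$, then $\mu\ge2/d$. If also $\beta R\ge48+C_0/R$, then $\sigma_u\le3/4$.
\item[(ii)] If $\sigma_\M>1/2$, then $\mu$, $\bar a$, $1/b$, $1/D_0$ and $1/s_0$ are moderate.
\end{enumerate}
\end{lemma}
\textbf{Proof:} Apply \eqref{eq:resp} with $z'$ equal to the vector of level indices, which has $\|z'\|^2\le R^3$. This gives $\tr G^*=\ip{G^*}\Sigma\le\E\ip{\alpha^*}{z'}\le(R^3\tr\Sigma)^{1/2}\le(dR^3)^{1/2}$. The other general claims follow from $\bar a\ge2/d$, \eqref{eq:size} and Lemma~\ref{lem:est}.

In case (i), $a=0$ by \eqref{eq:foc}, so $\mu=\bar a\ge2/d$. Also $\chi=c\ge0$, so \eqref{eq:ratio} applies when $\beta R\ge48+C_0/R$.

In case (ii), \eqref{eq:sigM} gives $\mu^2\le\bar a^2\le C\beta R^3/d$, while \eqref{eq:size} gives $(\mu+bR)^2\ge\beta R^4/(Cd)$. For large $R$ these imply $\mu\le(\mu+bR)/2$. Hence $bR\ge(\mu+bR)/2$, and $1/b$ is moderate. The claims about $D_0$ and $s_0$ now follow from their definitions. \mybox

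\subsection{Proof of Lemma~\ref{lem:stable}}
\textbf{One event for all $\mu$.} Let $\mathcal E$ be the following event. For every profile $\tau$, and every monomial $p$ of degree at most four in the coordinates of $(\one_{I},\rho)$, the average over users of $1[\text{profile}=\tau]\,p$ is within $N^{-1/4}$ of its mean. There are at most $d^C$ such statistics, each bounded by $R^4$. By Chebyshev's inequality, $\Pr(\mathcal E^c)\le d^CN^{-1/2}\le N^{-1/4}$.

We work on $\mathcal E$. Call a quantity \emph{negligible} if its absolute value or norm is at most $d^CN^{-1/C}$, uniformly in $\mu$ and $\widehat X$. This property is preserved by sums of boundedly many terms, by squares and square roots, and by moderate factors.

For a list $I$ let $\Pi=\operatorname{diag}(\one_I)-\one_I\one_I^\top/R$. For a symmetric matrix $F$ define
\[
q(F)=\E\,1[\text{regular}]\,\|\Pi F\alpha^*\|^2,\qquad\widetilde q(F)=\avg_j1[j\text{ regular}]\,\|\Pi_jF\alpha_j^*\|^2 ,
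\]
and let $\widetilde\Sigma=\avg_j\alpha_j^*\alpha_j^{*\top}$. By \eqref{eq:form}, $\alpha^*$ is linear in $(\one_I,\rho)$, with moderate coefficients determined by $\mu$ and the profile. So on $\mathcal E$ the matrix $\widetilde\Sigma-\Sigma$ is negligible. For the same reason $\widetilde q(F)-q(F)$ is negligible, simultaneously for all moderate $F$. This includes $\Delta:=\widehat G-G^*$, which is moderate by Proposition~\ref{prop:kkt} with $h_j=R$.

\medskip\noindent\textbf{A basic inequality.} Let $\widehat z_j$ and $z_j^*$ be the targets in \eqref{eq:resp} for $\widehat G$ and $G^*$. Put $\delta_j=\widehat\alpha_j-\alpha_j^*$ and $\zeta_j=\ip{\alpha_j^*}{\widehat z_j-z_j^*}\ge0$. Condition \eqref{eq:resp} for $\widehat\alpha_j$ gives $\zeta_j+\ip{\delta_j}{\widehat z_j-z_j^*}\le0$, that is,
\[
\zeta_j+\mu\|\delta_j\|^2+\ip{\delta_j}{\widehat G\widehat\alpha_j-G^*\alpha_j^*}\le0 .
\]
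Expanding squares gives
\begin{align*}
2\ip{\delta_j}{\widehat G\widehat\alpha_j}&=\delta_j^\top\widehat G\delta_j+\widehat\alpha_j^\top\widehat G\widehat\alpha_j-\alpha_j^{*\top}\widehat G\alpha_j^*,\\
-2\ip{\delta_j}{G^*\alpha_j^*}&\ge\alpha_j^{*\top}G^*\alpha_j^*-\widehat\alpha_j^\top G^*\widehat\alpha_j .
\end{align*}
Average over $j$, and use $\ip{\widehat G}{\widehat\Sigma}=\tr\widehat G$ and $\ip{G^*}{\widehat\Sigma}\le\tr G^*=\ip{G^*}\Sigma$. The result is
\begin{equation}\label{eq:master}
\avg_j\big(2\zeta_j+2\mu\|\delta_j\|^2+\delta_j^\top\widehat G\delta_j\big)+\ip{\widehat G}{\mathrm{Id}-\Sigma}\le\ip\Delta{\widetilde\Sigma-\Sigma}.
\end{equation}
The right side is negligible and each term on the left is nonnegative. So each of them is negligible.

\medskip\noindent\textbf{Proof of (i).} Here $\mu\ge2/d$, so $\avg_j\|\delta_j\|^2$ is negligible. Therefore so is $\|\widehat\Sigma-\widetilde\Sigma\|\le\avg_j(2\|\delta_j\|\|\alpha^*_j\|+\|\delta_j\|^2)$, and hence so is $\widehat\Sigma-\Sigma$.

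\medskip\noindent\textbf{Proof of (ii).} We use Lemma~\ref{lem:mod}(ii) throughout. Since $\|\widehat G\delta_j\|^2\le\|\widehat G\|\,\delta_j^\top\widehat G\delta_j$ and $\mu$ is moderate, both $\avg_j\|\widehat G\delta_j\|^2$ and $\avg_j\|\mu\delta_j\|^2$ are negligible. As $\widehat X_j-G^*\alpha_j^*=\Delta\alpha_j^*+\widehat G\delta_j$, it suffices to show that $\Delta$ is negligible.

\emph{Step 1: $q(\Delta)$ is negligible.} By Lemma~\ref{lem:est}(iii), $\|\Pi_j(\widehat z_j-z_j^*)\|\le d^C\zeta_j$ for every regular user. Also
\[
\Pi_j\Delta\alpha_j^*=\Pi_j(\widehat z_j-z_j^*)-\Pi_j(\widehat G\delta_j+\mu\delta_j).
\]
So $\avg_j1[j\text{ regular}]\,\|\Pi_j\Delta\alpha_j^*\|$ is negligible. Each term of this average is moderate. Hence $\widetilde q(\Delta)$ is negligible, and so is $q(\Delta)$.

\emph{Step 2: $\Delta\one=0$, and $\Delta P_O$ is negligible.} Each $\cC_j$ is invariant under adding constants, so $\widehat\alpha_j\perp\one$ by \eqref{eq:resp}. Thus $\widehat G\one=\widehat G\widehat\Sigma\one=0$. Next, $\mathrm{Id}-\Sigma\succeq P_O/2$, so $\ip{\widehat G}{P_O}$ is negligible by \eqref{eq:master}. Therefore so is $\|\widehat GP_O\|^2\le\|\widehat G\|\ip{\widehat G}{P_O}$. Finally, $G^*\one=0$ and $G^*P_O=0$.

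\emph{Step 3: $\Delta P$ is negligible.} Condition on a fine user with a regular list $I$, and let $\Pi^\M$ project onto the zero-sum vectors supported on $I\cap\M$. Then $\alpha^*-\rho/\bar a$ is fixed, while $\rho$ has mean zero and covariance $\frac{n_\M(n_\M+1)}{12}\Pi^\M\succeq\Pi^\M$. Hence
\[
q(\Delta)\ge\beta\bar a^{-2}\,\E\,1[\text{regular}]\,\|\Pi\Delta\Pi^\M\|_F^2 .
\]
Fix $i,i'\in[d]$ and $l,l'\in\M$. A list contains these items with probability at least $d^{-4}$. Given that it does, it is regular with probability at least $1/2$, by Hoeffding's inequality for its remaining items. On such a list,
\[
|(e_i-e_{i'})^\top\Delta(e_l-e_{l'})|\le2\|\Pi\Delta\Pi^\M\|_F ,
\]
where the $e_i$ are the coordinate vectors. So the left side is negligible. Averaging over $i'$ and $l'$, and using $\Delta\one=0$, shows that every entry of $\Delta P$ is negligible.

\emph{Step 4: the remaining two dimensions.} Let $\Delta_0$ be the compression of $\Delta$ to the span of $w$ and $u$. By Steps 2 and 3 and the symmetry of $\Delta$, the difference $\Delta-\Delta_0$ is negligible. Since $\sqrt q$ is a seminorm bounded by $d^C\|\cdot\|$, the quantity $q(\Delta_0)$ is negligible.

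A vector $x$ in the span of $w$ and $u$ is constant on each class and sums to zero. So $\|x\|^2\le4d\|\Pi x\|^2$ for every regular list. Moreover $\Delta_0\alpha^*=(2/d)(D\,\Delta_0w+s_\M\,\Delta_0u)$. Exchanging $n_\T$ and $n_\B$ changes the sign of $Ds_\M$ for both types of user, so the cross term has mean zero over regular lists. Thus
\[
d^3q(\Delta_0)\ge\E\big[1[\text{regular}]D^2\big]\,\|\Delta_0w\|^2+\E\big[1[\text{regular}]s_\M^2\big]\,\|\Delta_0u\|^2 .
\]
By Lemma~\ref{lem:est}, the two coefficients are at least $\beta D_0^2/C$ and $s_0^2/C$, and both are at least $d^{-C}$. Hence $\Delta_0$ is negligible, and so is $\Delta$. \mybox

\subsection{Proof of Theorem~\ref{thm:main}}
We work on $\mathcal E$. By taking $C_0$ large, we make the negligible quantities below smaller than any required fixed power of $1/d$.

\medskip\noindent\textbf{Counting.} Let $m_\K$ be the number of unseen items of class $\K$ for a given user, and put
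\[
p=\frac{4m_\M\min\{m_\T,m_\B\}}{(d-R)^2},\qquad p'=\frac{4m_\M(m_\T+m_\B)}{(d-R)^2}=1-\Big(\frac{2n_\M-R}{d-R}\Big)^2 .
\]
A coarse user contributes at least $p$ to the error if all unseen items of $\T$, or all those of $\B$, are ranked above all unseen items of $\M$. The contribution is $p'$ if this holds for both classes.

The fractions $m_\K/(d-R)$ have means $\frac14,\frac12,\frac14$ and standard deviations at most $R^{-1/2}$. Hence $\E p\ge1/2-C/\sqrt R$. Also $\E p'\ge1-1/R$. Given $n_\T+n_\B=2m$ with $R/4\le2m\le d/8$, Stirling's formula shows that $n_\T=n_\B$ has probability $\binom{d/4}m^2/\binom{d/2}{2m}\le C/\sqrt m$. Hence $\Pr(n_\T=n_\B)\le C/\sqrt R$.

On $\mathcal E$, the average over $J$ of any $[0,1]$-valued function of the profile differs negligibly from its mean.

\medskip\noindent\textbf{Part (a) when $\sigma_\M\le1/2$.} By Lemma~\ref{lem:mod}(i) and $\sigma_O\le1/2$, all eigenvalues of $\Sigma$ on $w^\perp$ are at most $3/4$. Write a column of $\widehat X$ as $x=tw+x'$ with $x'\perp w$. Proposition~\ref{prop:kkt} gives $\widehat\Sigma x=x$, so
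\[
\|x'\|/4\le\|(\mathrm{Id}-\Sigma)x\|\le\|\widehat\Sigma-\Sigma\|\,\big(|t|\sqrt d+\|x'\|\big).
\]
By Lemma~\ref{lem:stable}(i), $\|x'\|\le|t|/3$. If $t\ne0$, one of $\T,\B$ lies entirely above $\M$. If $t=0$, then $x=0$ and all pairs are tied, which contributes $p'/2\ge p$. So every coarse user contributes at least $p$.

\medskip\noindent\textbf{Part (a) when $\sigma_\M>1/2$.} Consider a regular coarse user with $n_\T\ne n_\B$. Then $|\theta|\ge1/R$, $\nu\le(\mu+bR)/\mu$ and $s_\M\ge s_0/16$. By \eqref{eq:pred}, the vector $G^*\alpha^*$ places the unseen items of one of $\T,\B$ above those of $\M$ by
\[
b|D|-\chi s_\M\ \ge\ \Big(\frac{b\mu}{R(\mu+bR)}+\frac a{d^2}\Big)\frac{s_0}{16}\ \ge\ d^{-C}(\mu+a)\ \ge\ 2d^{-C-1}.
\]
Here we used Lemma~\ref{lem:pop}(i), Lemma~\ref{lem:mod}(ii) and $\bar a\ge2/d$. By Lemma~\ref{lem:stable}(ii) and Markov's inequality, $\widehat X_j$ has the same strict order, except for a negligible fraction of users. The users excluded at the start form a fraction $O(R^{-1/2})$ of $J$. This proves (a).

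\medskip\noindent\textbf{Parts (b) and (c).} Here $\mu\le d^{-3}$, so $a\ge1/d$ and $\sigma_\M=1$. By Lemma~\ref{lem:pop}, $\chi\le-d^{-3}$ in case (b), and $\chi\ge d^{-3}$ in case (c). For a regular coarse user, Lemma~\ref{lem:est}(ii) gives
\[
b|D|\le4\mu s_\M/R\le|\chi|s_\M/2 .
\]
By \eqref{eq:pred}, $G^*\alpha^*$ places the unseen items of $\M$ below both other classes in case (b), and above both in case (c). The gap is at least $|\chi|s_0/32\ge d^{-C}$. As before, $\widehat X_j$ has the same order, except for a negligible fraction of users. Irregular users form a fraction $O(1/R)$. This proves (b) and (c). \mybox

\section{Generalization Error}
\subsection{Background}
We use two standard results.

\begin{lemma}[Symmetrization and Contraction \cite{lt}]\label{lem:rad}
Let $(M_t,\psi_t)$ be finitely many independent pairs, each taking finitely many values, where $M_t$ is a matrix and $\psi_t:\bR\to\bR$ is $1$--Lipschitz. Let $\eta_t$ be independent uniform signs. Then for every $\Lambda\ge0$,
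\[
\E\sup_{\|X\|_*\le\Lambda}\sum_t\big(\E\psi_t(\ip{M_t}X)-\psi_t(\ip{M_t}X)\big)\le2\Lambda\,\E\Big\|\sum_t\eta_tM_t\Big\|.
\]
\end{lemma}

\begin{lemma}[Consequence of the Packing Bound in \cite{haussler}]\label{lem:cover}
Let $V\subset\{\pm1\}^d$ have VC dimension at most $v$, where $v\ge1$, and let $0<\delta<1$. Then $V$ has a subset of size at most $(30/\delta)^v$ that is within Hamming distance $\delta d$ of every element of $V$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:upper}}
Let $S^\circ\in\{\pm1\}^{d\times J}$ be a fixed matrix of rank at most $k$, to be chosen at the end. Put
\[
Y=\frac1N\sum_{j\in J}\|(S-S^\circ)_{I_j,j}\|^2,\qquad\mathcal F=\{Y\le8\mu\sqrt{kd}\}.
\]

\noindent\textbf{The binary columns have small norm.} For $j\in J$, take $z'=S_{I_j,j}$ in \eqref{eq:resp}. This gives
\[
\widehat\alpha_j^\top\widehat G\widehat\alpha_j+\mu\|\widehat\alpha_j\|^2\le\ip{\widehat\alpha_j}{S_j}\le\ip{\widehat\alpha_j}{S_j^\circ}+\frac\mu2\|\widehat\alpha_j\|^2+\frac{\|(S-S^\circ)_{I_j,j}\|^2}{2\mu}.
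\]
Let $A_J$ and $\widehat X_J$ have columns $\widehat\alpha_j$ and $\widehat X_j$, $j\in J$. By Proposition~\ref{prop:kkt}, $\|A_J\|\le\sqrt N$, so $\ip{A_J}{S^\circ}\le\sqrt N\|S^\circ\|_*\le N\sqrt{kd}$. Therefore, on $\mathcal F$,
\begin{equation}\label{eq:cost}
\|\widehat G^{1/2}A_J\|_F^2+\frac\mu2\|A_J\|_F^2\le5N\sqrt{kd}.
\end{equation}
Since $\widehat X_J=\widehat GA_J$ and $\tr\widehat G\le H\sqrt{dR}$, on $\mathcal F$ we have
\begin{equation}\label{eq:norm}
\|\widehat X_J\|_*\le\|\widehat G^{1/2}\|_F\,\|\widehat G^{1/2}A_J\|_F\le\Lambda:=\big(5dNH\sqrt{kR}\big)^{1/2}.
\end{equation}

\noindent\textbf{Training loss.} Let $R'=\lfloor R/2\rfloor\ge R/3$. We may generate each $I_j$, $j\in J$, as follows. Draw $R'$ independent uniform pairs $(i_{jt},l_{jt})\in[d]^2$, collect their distinct entries, and pad this set uniformly at random to size $R$. By symmetry the result is a uniform $R$-subset. With $\psi(x)=\min\{1,\max\{1-x,0\}\}$, define
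\[
\widetilde L(X)=\frac1{NR'}\sum_{j\in J}\sum_{t=1}^{R'}1[S_{i_{jt}j}>S_{l_{jt}j}]\,\psi(X_{i_{jt}j}-X_{l_{jt}j}).
\]
Let $L(X)$ be its mean for fixed $X$. Since $R\le d/8$ and $|J|\ge N/2$, we have $\err(X)\le11L(X)$ for all $X$.

If $i,l\in I_j$ and $S_{ij}>S_{lj}$, the target of $i$ exceeds that of $l$ by at least $1$. Hence $\psi(\widehat X_{ij}-\widehat X_{lj})\le\mu|\widehat\alpha_{ij}|+\mu|\widehat\alpha_{lj}|$, where $\widehat\alpha_{ij}$ is entry $i$ of $\widehat\alpha_j$. Let $m_{ij}$ count the occurrences of $i$ in the pairs of user $j$. Then $\E\sum_im_{ij}^2\le R+R^2/d\le2R$. By the Cauchy--Schwarz inequality and \eqref{eq:cost},
\begin{equation}\label{eq:train}
\E\Big[1_{\mathcal F}\sup_{\widehat X}\widetilde L(\widehat X)\Big]\le\frac{(10\mu N\sqrt{kd})^{1/2}(2NR)^{1/2}}{NR'}\le C\Big(\frac{\mu\sqrt{kd}}R\Big)^{1/2}.
\end{equation}

\noindent\textbf{Uniform deviation.} Let $Z$ have the independent columns $Z_j=\sum_t\eta_{jt}(e_{i_{jt}}-e_{l_{jt}})$, $j\in J$. Then $\E Z_jZ_j^\top\preceq(R/d)\,\mathrm{Id}$. Expanding in the signs gives $\E\|Z_j\|^4\le3R^2$. Since $N\ge d^2$,
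\[
\E\|Z\|^2\le\frac{NR}d+\E\|ZZ^\top-\E ZZ^\top\|_F\le\frac{NR}d+R\sqrt{3N}\le\frac{3NR}d .
\]
By Lemma~\ref{lem:rad}, the supremum of $L-\widetilde L$ over $\|X_J\|_*\le\Lambda$ has mean at most $C\Lambda/\sqrt{dNR}\le C(kH^2/R)^{1/4}$. Its positive part has mean larger by at most $\E|L(0)-\widetilde L(0)|\le(NR')^{-1/2}$. Combining this with \eqref{eq:norm} and \eqref{eq:train}, we obtain
\begin{equation}\label{eq:final}
\mathrm{Err}\le C\Big(\frac{kH^2}R\Big)^{1/4}+C\Big(\frac{\mu\sqrt{kd}}R\Big)^{1/2}+\Pr(\mathcal F^c).
\end{equation}

\noindent\textbf{Part (a).} Take $S^\circ=S$. Then $\mathcal F$ always holds. Since $\mu\le\sqrt{R/d}$, the second term of \eqref{eq:final} is at most $C(k/R)^{1/4}$.

\medskip\noindent\textbf{Part (b).} Put $\delta=30(H^2/R)^{1/(r+3)}$. We may assume $\delta<1$, since otherwise the bound is trivial. Factoring $\Theta^*$ represents the items as points of $\bR^r$, and each column of $S$ as an affine halfspace. So the columns of $S$ have VC dimension at most $r+1$. By Lemma~\ref{lem:cover}, there is a matrix $S^\circ$ with at most $k=(30/\delta)^{r+1}$ distinct columns that differs from $S$ in at most $\delta d$ entries of each column.

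Choose $\mu=\delta R/\sqrt{kd}$, so that $\mathcal F=\{Y\le8\delta R\}$. We have $\E Y\le4\delta R$ and $\operatorname{Var}Y\le16\delta R^2/N$. By Chebyshev's inequality, $\Pr(\mathcal F^c)\le1/(\delta N)\le\delta$. Finally $kH^2/R=(H^2/R)^{2/(r+3)}$. So all three terms of \eqref{eq:final} are at most $C(H^2/R)^{1/(2r+6)}$. \mybox

\end{document}
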